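# THE ADDITIVE BOUND FOR THE RECURSIVE LEAST SQUARES ALGORITHM BY GAUSSIAN ELIMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Crammer, Kulesza and Dredze bound the difference between the loss of the recursive least squares (RLS) algorithm and that of any fixed linear model by a log-determinant of the inputs. In this paper we prove their bound by row-reducing one Gram matrix. The elimination steps are the RLS updates themselves. The sign of the last pivot controls the loss, and the product of the other pivots is the determinant in the bound. The proof uses no matrix inverse, minimizer or Gaussian integral. We also correct the position of a parameter in the published statement, and illustrate why the correction is necessary.

***Index Terms*—** Adaptive estimation, Online regression, Gaussian elimination

## 1. INTRODUCTION

The RLS algorithm predicts almost as well as the best linear model on every data sequence, with no statistical assumptions. The main result of Crammer, Kulesza and Dredze [1, Theorem 5] bounds the excess loss by a regularization term plus the largest squared error times a log-determinant. Bounds of this form go back to Azoury and Warmuth [2]; see also [3, Theorem 11.7]. These works track a quadratic potential built from the inverse of the algorithm's matrix, and separately track a determinant. Zhdanov and Vovk [4] and Zhdanov and Kalnishkan [5] instead evaluate a Gaussian likelihood in several ways and compare the results.

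In this work we read the bound directly from the update rules. We write down a symmetric matrix with one row for each example not yet seen and one row for the comparison model. Each round of RLS eliminates one row. The initial matrix has the form $BB^\top$, so its determinant is nonnegative, and this is the inequality we need.

The link between recursive estimation and elimination is classical. The Kalman filter computes a triangular factorization of the covariance of the observations [6], which underlies the prediction-error form of the likelihood [7], and its updates have been implemented as elimination steps [8]. The two relations in our Lemma 1 are also known; both appear in [4]. Our contribution is the proof, and specifically the choice of a matrix for which both relations can be checked by inspection. We have not seen this proof elsewhere.

After recalling the algorithm we prove the lemma, and deduce from it the multiplicative bound of [1] and then the main, additive bound. The additive bound as printed in [1] misplaces the parameter $a$ and is valid only for $a=1$. We prove the corrected statement, which coincides with the printed one at $a=1$, for all parameter values. We close with counterexamples to the printed form for every $a\ne1$.

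---

**Parameters:** $a>0$, $r>0$. **Start from** $\boldsymbol w_0=\mathbf 0$, $P_0=aI$.

**For** $i=1,\dots,N$, given $\boldsymbol x_i\in\mathbb R^d$ and $y_i\in\mathbb R$, set

$$\ell_i=\boldsymbol w_{i-1}^\top\boldsymbol x_i-y_i\,,\qquad s_i=r+\boldsymbol x_i^\top P_{i-1}\boldsymbol x_i \tag{1}$$

$$\boldsymbol w_i=\boldsymbol w_{i-1}-P_{i-1}\boldsymbol x_i\,\ell_i/s_i \tag{2}$$

$$P_i=P_{i-1}-P_{i-1}\boldsymbol x_i\boldsymbol x_i^\top P_{i-1}/s_i \tag{3}$$

**Fig. 1.** RLS as in [1], where $1/s_i$ is called $\beta_i$.

---

## 2. RECURSIVE LEAST-SQUARES

The algorithm, shown in Fig. 1, keeps a weight vector $\boldsymbol w_i$ and a symmetric matrix $P_i$. Every $P_i$ is positive semidefinite. Indeed, if $P_{i-1}\succeq0$, then Cauchy–Schwarz gives $(\boldsymbol z^\top P_{i-1}\boldsymbol x_i)^2\le s_i\,\boldsymbol z^\top P_{i-1}\boldsymbol z$ for all $\boldsymbol z$, so $0\preceq P_i\preceq P_{i-1}$ by (3). Hence

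$$r\le s_i\le r+a\|\boldsymbol x_i\|^2 . \tag{4}$$

We need no other property of the algorithm, not even that it solves a least-squares problem.

## 3. ANALYSIS

Fix any sequence of $N$ examples and any comparison vector $\boldsymbol u\in\mathbb R^d$. The errors of $\boldsymbol u$ and the two cumulative losses are

$$v_i=\boldsymbol u^\top\boldsymbol x_i-y_i\,,\qquad \mathcal V^{(N)}=\sum_{i=1}^N v_i^2\,,\qquad \mathcal L^{(N)}=\sum_{i=1}^N\ell_i^2 .$$

Let $H_i$ be the matrix whose rows are the inputs $\boldsymbol x_{i+1}^\top,\dots,\boldsymbol x_N^\top$ that remain after round $i$, and let $\boldsymbol y_{>i}$ be the column of their outputs. We write $H=H_0$ and $\boldsymbol y=\boldsymbol y_{>0}$, so that $\boldsymbol v=H\boldsymbol u-\boldsymbol y$.

A step of Gaussian elimination with pivot $s\neq0$ is the row operation

$$\begin{pmatrix}s&\boldsymbol g^\top\\ \boldsymbol g&M\end{pmatrix}\longrightarrow\begin{pmatrix}s&\boldsymbol g^\top\\ \mathbf 0&M-\boldsymbol g\boldsymbol g^\top/s\end{pmatrix},$$

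which preserves the determinant. We also use Sylvester's identity $\det(I+UW)=\det(I+WU)$. It too follows by row operations: clear one or the other off-diagonal block of $\left(\begin{smallmatrix}I&-U\\ W&I\end{smallmatrix}\right)$.

### 3.1. First Bound

Both bounds come from one lemma.

**Lemma 1** *For every $\boldsymbol u\in\mathbb R^d$,*

$$\sum_{i=1}^N\frac{\ell_i^2}{s_i}\le\frac{\|\boldsymbol u\|^2}{a}+\frac{\mathcal V^{(N)}}{r}\,, \tag{5}$$

$$\prod_{i=1}^N\frac{s_i}{r}=\det\Big(I+\frac ar\sum_{i=1}^N\boldsymbol x_i\boldsymbol x_i^\top\Big). \tag{6}$$

**Proof:** For $0\le i\le N$ let $c_i=\|\boldsymbol u\|^2/a+\mathcal V^{(N)}/r-\sum_{t\le i}\ell_t^2/s_t$, and define

$$G_i=\begin{pmatrix}rI+H_iP_iH_i^\top&H_i\boldsymbol w_i-\boldsymbol y_{>i}\\ *&c_i\end{pmatrix},$$

where $*$ is filled in by symmetry. In particular $G_N=(c_N)$.

By (1), the first column of $G_{i-1}$ consists of $s_i$, then $H_iP_{i-1}\boldsymbol x_i$, then $\ell_i$. Eliminating with the pivot $s_i$ therefore leaves the block

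$$\begin{pmatrix}rI+H_i\big(P_{i-1}-P_{i-1}\boldsymbol x_i\boldsymbol x_i^\top P_{i-1}/s_i\big)H_i^\top&\;H_i\big(\boldsymbol w_{i-1}-P_{i-1}\boldsymbol x_i\ell_i/s_i\big)-\boldsymbol y_{>i}\\ *&c_{i-1}-\ell_i^2/s_i\end{pmatrix},$$

which is $G_i$ by (2) and (3). So elimination brings $G_0$ to triangular form with diagonal $s_1,\dots,s_N,c_N$. Since $\boldsymbol v-H\boldsymbol u=-\boldsymbol y$,

$$G_0=\begin{pmatrix}rI+aHH^\top&-\boldsymbol y\\ *&c_0\end{pmatrix}=BB^\top,\qquad B=\begin{pmatrix}\sqrt a\,H&\sqrt r\,I\\ -\boldsymbol u^\top/\sqrt a&\boldsymbol v^\top/\sqrt r\end{pmatrix}.$$

Thus $s_1\cdots s_N\,c_N=\det(BB^\top)\ge0$, so $c_N\ge0$, which is (5). The upper left block has determinant $s_1\cdots s_N=\det(rI+aHH^\top)=r^N\det(I+\frac arH^\top H)$, which is (6). ∎

The multiplicative bound [1, Theorem 2] is now immediate. It is not needed for the main theorem.

**Theorem 2** *If $\|\boldsymbol x_i\|\le X$ for all $i$, and $r=aX^2(1-\nu)/\nu$ with $0<\nu<1$, then*

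$$\mathcal L^{(N)}\le\frac{X^2\|\boldsymbol u\|^2}{\nu}+\frac{\mathcal V^{(N)}}{1-\nu}\,.$$

**Proof:** By (4), $s_i\le r+aX^2=aX^2/\nu$. Insert this in (5). ∎

### 3.2. Second Bound

We turn to the main theorem, [1, Theorem 5].

**Theorem 3** *Let $A=\max_{i\le N}\ell_i^2$. For all $a,r>0$, all data sequences and all $\boldsymbol u\in\mathbb R^d$,*

$$\mathcal L^{(N)}\le\mathcal V^{(N)}+A\log\det\Big(I+\frac ar\sum_{i=1}^N\boldsymbol x_i\boldsymbol x_i^\top\Big)+r\,\frac{\|\boldsymbol u\|^2}{a}\,. \tag{7}$$

**Proof:** Since $s_i\ge r$, we have $0\le1-r/s_i\le\log(s_i/r)$, and so

$$\ell_i^2\le r\,\frac{\ell_i^2}{s_i}+A\log\frac{s_i}{r}\,.$$

Sum over $i$ and apply (5) and (6). ∎

The theorem needs no bound on the inputs. If $\|\boldsymbol x_i\|\le X$, the AM–GM inequality for the eigenvalues bounds the log-determinant by $d\log\big(1+aNX^2/(rd)\big)$. This gives the rate $\log(N)/N$ whenever $A$ stays bounded.

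In [1] the matrix inside the determinant is printed as $aI+\frac1r\sum_i\boldsymbol x_i\boldsymbol x_i^\top$. The argument given there actually yields the term $\log(\det P_0/\det P_N)$, which equals the one in (7). The printed form drops $\det P_0$ and uses $aI$ for $P_0^{-1}$. Section 4 shows that it fails whenever $a\ne1$.

We now compare the proofs. The scalar estimate in Theorem 3 is the usual one [1, 4, 5], so the saving lies in Lemma 1. The potential argument reaches (5) and (6) through three separate computations:

- The Woodbury identity converts (3) into a recursion for $P_i^{-1}$.
- The potential $(\boldsymbol w_i-\boldsymbol u)^\top P_i^{-1}(\boldsymbol w_i-\boldsymbol u)$, all three of whose factors change in each round, is expanded and simplified. This is [1, Lemma 1], whose proof is omitted there.
- A rank-one determinant formula gives a further recursion for $\det P_i^{-1}$. For this step [1] refers to another paper.

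Here a single elimination step serves for both relations, and checking it requires no cancellation: the right-hand sides of (2) and (3) appear as they stand. The comparison vector enters only through the product $BB^\top$, and plays no part in the step. Sylvester's identity is used once, to pass from an $N\times N$ determinant to a $d\times d$ one.

The proofs in [4, 5] are the closest in spirit, since $rI+aHH^\top$ is the covariance of the outputs in their Gaussian model, and [4, Sec. 6] factors its determinant by Schur complements. To control the loss, however, they use the closed form of the ridge predictor, its identification with a Gaussian predictive mean, and the evaluation of the likelihood in terms of the minimal regularized loss. Our proof replaces these with $\det(BB^\top)\ge0$, the classical Gram determinant inequality.

## 4. ILLUSTRATION AND CONCLUSIONS

To see the elimination at work, take $d=a=r=1$, inputs $1,1$, outputs $2,4$, and $u=2$. Then

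$$G_0=\begin{pmatrix}2&1&-2\\1&2&-4\\-2&-4&8\end{pmatrix},\qquad G_1=\begin{pmatrix}3/2&-3\\-3&6\end{pmatrix},\qquad G_2=(0).$$

The top right entries $-2$ and $-3$ are the errors of RLS. The pivots $2$ and $3/2$ multiply to $3=1+x_1^2+x_2^2$. The last entry is zero, so (5) is an equality.

Equality can be attained on every data sequence. Solve $(rI+aHH^\top)\boldsymbol\lambda=\boldsymbol y$ and take $\boldsymbol u=aH^\top\boldsymbol\lambda$. Then $\boldsymbol v=-r\boldsymbol\lambda$, so the last row of $B$ is $-\boldsymbol\lambda^\top$ times the block of rows above it. Hence $\det G_0=0$ and $c_N=0$.

We use this to test the bound. Let $d=1$, fix $m>0$, and take constant inputs $x_i=\sqrt{r/(am)}$. Applying (6) to the first $i$ rounds gives $\prod_{t\le i}(s_t/r)=1+i/m$, so $1-r/s_i=1/(m+i)$. Choose the outputs $y_i=w_{i-1}x_i-1$, which makes every $\ell_i=1$ and $A=1$. For the $u$ that gives equality in (5),

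$$\mathcal L^{(N)}-\mathcal V^{(N)}-\frac{ru^2}{a}=\sum_{i=1}^N\Big(1-\frac r{s_i}\Big)=\sum_{i=1}^N\frac1{m+i}\ge\log\Big(1+\frac N{m+1}\Big). \tag{8}$$

Theorem 3 bounds the same quantity by $\log(1+N/m)$. Letting $N\to\infty$ shows that the coefficient $A$ in (7) cannot be replaced by $\theta A$ for any constant $\theta<1$.

The form printed in [1] would bound it by $\log\big(a+N/(am)\big)$. For $a>1$ this contradicts (8) once $am>m+1$ and $N$ is large. For $a<1$, take instead $x_i=0$, $y_i=1$ and $u=0$. The printed form then reads $N\le N+\log a$, which is false.

To conclude, a run of RLS is the row reduction of one Gram matrix, and the multiplicative and additive bounds can both be read from its pivots. The additive bound holds for all parameters and all inputs, and its leading constant is sharp.
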